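# Tracking Minimizers with Unknown Linear Dynamics: Horizon-Free Regret Rates for Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to follow the minimizers of a stream of smooth, strongly convex losses from one gradient per round. Mokhtari, Shahrampour, Jadbabaie and Ribeiro bounded the tracking error and the dynamic regret by the path-length of the minimizers. That bound and its later refinements charge for every move, so they grow linearly in time even for a uniformly rotating target. We replace the path-length by the total deviation of the minimizers from the best linear dynamical model of order $k$ in hindsight. The model is unknown to the learner, and the deviations are adversarial. The bound has no other dependence on the horizon or the dimension. Its coefficient is $O(k^6\kappa\log^2(2k\kappa))$, where $\kappa$ is the condition number. We show that, for the tracking error, this dependence on $\kappa$ is optimal up to logarithms. We also give a version of the method that does not need to know $k$.

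## I. Introduction

Many problems in estimation and control require minimizing a cost that changes while it is being minimized. Online convex optimization describes them as a repeated game in which a learner commits to an action before an adversary chooses the loss [2]. When the aim is to follow a moving parameter, the natural score is *dynamic regret*, the accumulated gap between each loss and its minimum.

Mokhtari et al. [1] proved that, for smooth and strongly convex losses, online gradient descent (OGD) has dynamic regret proportional to the *path-length* of the minimizers. The horizon does not appear in their bound. Later work added bounds in the squared path-length and in the variation of the losses [4]–[6]. All of these quantities measure how much the environment moves. Hall and Willett [3] measure instead how far it departs from a dynamical model, which can be far smaller. Their bounds, however, carry a factor $\sqrt T$, where $T$ is the horizon.

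We obtain both advantages at once, without knowing the model. Under the assumptions and feedback of [1], our regret is proportional to one plus the departure from the best non-explosive linear model of a given order. The constant model is one candidate, so the rate of [1] is a special case. Periodic trajectories, and sums of sinusoids with unknown frequencies, are tracked with bounded regret. Running one expert for each model on a grid would not give such a result, because any fixed mismatch in frequency accumulates linearly in time.

The closest work in control uses the internal model principle, which yields exact asymptotic tracking when the modes of the trajectory are known [10], [11]. Van Weerelt et al. [12] identify the modes online. Their guarantee is asymptotic, and assumes unconstrained quadratic losses with a fixed Hessian, an exact model, and persistent excitation. The methods of [13], [14] identify the dynamics of the parameters in a cost of known form. We need none of these conditions. In particular, the shape of the loss may change adversarially in every round.

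Our method combines two existing tools. One is the estimation of a signal obeying an unknown recurrence through a fitted filter of small norm, an approach initiated by Juditsky and Nemirovski and developed for Gaussian noise in [15], [16]. The other is the $p$-norm adaptive filter of Kivinen, Warmuth and Hassibi [17]. Here the noise is adversarial and almost as large as the learner's own error, so filtering cannot average it out. The new step is to show that the fitted filter leaves an error with small Fourier $L^1$ norm. A $p$-norm filter on Fourier features removes such an error quickly enough to make the whole loop a contraction.

## II. Problem Formulation

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi_{\mathcal X}$. In round $t$ the learner plays $x_t\in\mathcal X$. The adversary then chooses $f_t$, and the learner observes only $\nabla f_t(x_t)$. The losses are $\mu$-strongly convex with $L$-Lipschitz gradients, and $\kappa=L/\mu$. With $x_t^*=\arg\min_{\mathcal X}f_t$, the tracking error and the dynamic regret are

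$$
\varepsilon_t=\|x_t-x_t^*\|,\qquad \mathbf{Reg}_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).
$$

### A. Measures of variation and known bounds

The standard measures are

$$
C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\quad S_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^2,\quad V_T=\sum_{t=2}^T\sup_{\mathcal X}|f_t-f_{t-1}|,
$$

together with $C_T'=\sum_t\|x_t^*-\Phi_t(x_{t-1}^*)\|$ for dynamics $\Phi_t$ supplied to the learner. With stepsize $1/L$, the proof of Theorem 1 in [1] gives

$$
\sum_{t=1}^T\varepsilon_t\le 2\kappa\,(\varepsilon_1+C_T). \tag{1}
$$

Table I lists this result and its successors. The bounds in [3] and [7]–[9] also hold for arbitrary comparators, and [3] also treats families of models, at rates of order at least $\sqrt T$. The bounds in $S_T$ require small gradients at the minimizers.

**Table I. Dynamic regret bounds, with problem constants suppressed**

| Reference | Losses | Gradients per round | Rate |
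|---|---|---|---|
| [3] | convex | one | $\sqrt T(1+C_T')$ |
| [7] | convex | one | $\sqrt{T(1+C_T)}$ |
| [8], [9] | strongly convex | one | $1+T^{1/3}C_T^{2/3}$, up to logarithms |
| [1] | strongly convex, smooth | one | $1+C_T$ |
| [6] | same, unconstrained | one | $1+S_T$ |
| [4], [5] | strongly convex, smooth | several | $1+\min\{C_T,S_T,V_T\}$ |
| This work | strongly convex, smooth | one | $1+R_T^{(k)}$ |

We now define $R_T^{(k)}$. Fix an integer $k\ge1$. Let $n$ be the least positive integer with

$$
n\ge 5\cdot10^5\,k^4\kappa\ln(7n),\qquad\text{and let}\quad m=24k^2n . \tag{2}
$$

Thus $m=O(k^6\kappa\log(2k\kappa))$, independently of $T$ and $d$.

A *model of order $k$* consists of real matrices $A,B$ and states $s_1,\dots,s_T$ such that $x_t^*=Bs_t$. The square matrix $A$ may have any size. Its minimal polynomial must have degree at most $k$, with all roots in the closed unit disc. The disturbance in round $t\ge2$, and the size of its effect on the output, are

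$$
\xi_t=s_t-As_{t-1},\qquad \delta_t=\max_{0\le j\le 15m}\|BA^j\xi_t\| .
$$

We set $\delta_1=0$. The *residual path-length* is

$$
R_{T,q}^{(k)}=\inf_{\text{models of order }k}\Big(\sum_{t=2}^T\delta_t^q\Big)^{1/q},\qquad R_T^{(k)}=R_{T,1}^{(k)} . \tag{3}
$$

This definition places no restriction on the minimizers. The choice $A=B=I$, $s_t=x_t^*$ is always available, and it gives

$$
R_T^{(k)}\le C_T,\qquad \big(R_{T,2}^{(k)}\big)^2\le S_T . \tag{4}
$$

Our main result is that $\mathbf{Reg}_T^d=O(1+R_T^{(k)})$ for a learner that knows only $\mathcal X$, $\mu$, $L$ and $k$.

## III. Forecast-Corrected Gradient Descent

After every round the learner computes the projected gradient step

$$
y_t=\Pi_{\mathcal X}\big(x_t-\nabla f_t(x_t)/L\big). \tag{5}
$$

OGD would play $y_t$ next. We treat it instead as a noisy measurement of $x_t^*$.

For the first $2m$ rounds the learner plays a fixed point $x_1\in\mathcal X$. The remaining rounds are divided into blocks $J=\{t_0+1,\dots,t_0+n\}$, the last of which may be cut short at $T$. At the start of a block the learner fits a scalar filter,

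$$
\phi\in\arg\min_{\phi\in\mathbb R^m,\ \|\phi\|\le 1/(2\sqrt n)}\ \sum_{t=t_0-m+1}^{t_0}\Big\|y_t-\sum_{j=1}^m\phi_jy_{t-j}\Big\|^2 . \tag{6}
$$

Within the block, its *forecast* of $x_t^*$ is $\bar x_t=\sum_{j=1}^m\phi_jy_{t-j}$.

The forecast is then corrected. Put $N=7n$, $p=2\ln N$, and $\theta_l=2\pi l/N$ for $0\le l<N$. The learner keeps vectors $Z_l\in\mathbb C^d$, with $\|Z\|_p=(\sum_l\|Z_l\|^p)^{1/p}$. The *correction* is

$$
c_t=-\frac{1}{ep}\sum_{l=0}^{N-1}\Big(\frac{\|Z_l\|}{\|Z\|_p}\Big)^{p-2}\operatorname{Re}\big(Z_le^{\mathrm i\theta_lt}\big), \tag{7}
$$

with $c_t=0$ when $Z=0$.

> **Algorithm 1: Forecast-corrected gradient descent**
>
> 1. For $t\le2m$, play $x_t=x_1$ and compute $y_t$ by (5).
> 2. At the start of each later block, compute $\phi$ by (6) and set $Z=0$.
> 3. In each round $t$ of the block:
>    - set $z_t=\bar x_t+c_t$ and play $x_t=\Pi_{\mathcal X}(z_t)$;
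>    - compute $y_t$ by (5) and set $g_t=z_t-y_t$;
>    - update $Z_l\leftarrow Z_l+g_te^{-\mathrm i\theta_lt}$ for every $l$.

A round uses one gradient, two projections and $O(md)$ further operations. A block requires one convex least-squares problem in $m$ unknowns. The method never estimates $A$ or its eigenvalues.

## IV. Regret Analysis

We use the three assumptions of [1]. Each is required for all $t$ and all $x,y\in\mathcal X$.

**Assumption 1.** $f_t(x)\ge f_t(y)+\langle\nabla f_t(y),x-y\rangle+\frac\mu2\|x-y\|^2$, where $\mu>0$.

**Assumption 2.** $\|\nabla f_t(x)-\nabla f_t(y)\|\le L\|x-y\|$.

**Assumption 3.** $\|\nabla f_t(x)\|\le G$.

Assumptions 1 and 2 are in force throughout. The tracking bounds use them only through Proposition 2 of [1], taken with $h=1$ and $\gamma=L$. It states that the step (5) satisfies

$$
\|y_t-x_t^*\|^2\le(1-1/\kappa)\,\varepsilon_t^2 . \tag{8}
$$

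Assumption 3 converts tracking error into regret. Together with Assumption 1, it implies $\operatorname{diam}\mathcal X\le2G/\mu$.

For a set $I$ of rounds, write $\|v\|_I=(\sum_{t\in I}\|v_t\|^2)^{1/2}$. For a finitely supported sequence $v$ on $\mathbb Z$, define the Fourier transform and the Wiener norm by

$$
\hat v(\theta)=\sum_tv_te^{-\mathrm i\theta t},\qquad \mathcal W(v)=\frac1{2\pi}\int_0^{2\pi}\|\hat v(\theta)\|\,d\theta .
$$

Let $\mathcal W_J(v)$ be the infimum of $\mathcal W$ over finitely supported sequences that agree with $v$ on $J$. The first proposition bounds the tracking error by this norm of the forecast error $r_t=x_t^*-\bar x_t$.

**Proposition 1.** *On every block $J$,*

$$
\|\varepsilon\|_J\le\sqrt{22\,\kappa\ln(7n)}\ \mathcal W_J(r).
$$

*Proof.* See Section VII-A. ∎

The second proposition goes in the opposite direction.

**Proposition 2.** *Let $I$ consist of a block $J$ and the $2m$ rounds before it. For every model of order $k$,*

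$$
\mathcal W_J(r)\le\frac{5k}{\sqrt n}\,\|\varepsilon\|_I+9k^2\ln(6m)\sum_{t\in I}\delta_t .
$$

*Proof.* See Section VII-C. ∎

The product of the two gains has order $k\sqrt{\kappa\ln n/n}$, which (2) makes small. The tracking error therefore contracts, except for the contribution of the disturbances. This gives the main theorem.

**Theorem 1.** *Let $D_0=\max_{t\le\min\{T,2m\}}\|x_1-x_t^*\|$. Under Assumptions 1 and 2, for every $T$ and every $q\in[1,2]$, Algorithm 1 satisfies*

$$
\Big(\sum_{t=1}^T\|x_t-x_t^*\|^q\Big)^{1/q}\le K_k\,R_{T,q}^{(k)}+4m^{1/q}D_0, \tag{9}
$$

*where $K_k=\tfrac12m\ln(6m)=O\big(k^6\kappa\log^2(2k\kappa)\big)$.*

*Proof.* See Section VII-D. ∎

**Corollary 1.** *If Assumption 3 also holds, then*

$$
\mathbf{Reg}_T^d\le GK_kR_T^{(k)}+4GmD_0 .
$$

*If instead $\nabla f_t(x_t^*)=0$ for all $t$, then*

$$
\mathbf{Reg}_T^d\le LK_k^2\big(R_{T,2}^{(k)}\big)^2+16LmD_0^2 .
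$$

*Proof.* The regret in round $t$ is at most $G\varepsilon_t$ in the first case and at most $L\varepsilon_t^2/2$ in the second. Apply (9) with $q=1$ and $q=2$, respectively. ∎

The following cases illustrate the result. The same run of the algorithm satisfies all of these bounds.

**No useful dynamics.** We have $D_0\le\varepsilon_1+C_T$. By (4), for fixed $k$ we recover (1) up to a factor $O(\log^2(2\kappa))$. We also recover the rate $O(1+S_T)$ of [4], [6] when the gradients vanish at the minimizers.

**Exact dynamics.** If $x_t^*=BA^{t-1}s_1$ for some model of order $k$, then $\sum_t\varepsilon_t\le4mD_0$ for every horizon. This covers sequences of period at most $k$ and polynomials of degree less than $k$. It also covers sums of $\lfloor k/2\rfloor$ sinusoids with vector amplitudes, however close their frequencies are.

**Unknown nonexpansive dynamics.** Taking $B=I$ gives

$$
R_T^{(k)}\le\inf_A\sum_{t=2}^T\|x_t^*-Ax_{t-1}^*\|,
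$$

where $A$ ranges over matrices with $\|A\|\le1$ whose minimal polynomial has degree at most $k$. For $k=d$ these are all the linear nonexpansive maps. The right side is the measure $C_T'$ of [3], optimized in hindsight.

**Approximate recurrences.** Suppose that $T\ge k$ and that $z^k-a_1z^{k-1}-\dots-a_k$ is real, with roots $\lambda_1,\dots,\lambda_k$ in the closed unit disc. Put $w_t=x_t^*-\sum_ja_jx_{t-j}^*$. Then

$$
R_T^{(k)}\le(15m)^{k-1}\sum_{t=k+1}^T\|w_t\| . \tag{10}
$$

To see this, continue $x^*$ beyond $T$ with $w_t=0$, and take $s_t=(x_t^*,\dots,x_{t+k-1}^*)$. Let $A$ be the block companion matrix, and let $B$ select the first block. Then $\xi_t=(0,\dots,0,w_{t+k-1})$. The vector $BA^j\xi_t$ equals $w_{t+k-1}$ times the coefficient of $z^j$ in $z^{k-1}\prod_i(1-\lambda_iz)^{-1}$. This coefficient has modulus at most $\binom j{k-1}\le(15m)^{k-1}$, which proves (10).

In particular, let $\Delta$ denote the backward difference. The polynomial $(z-1)^k$ gives

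$$
\sum_{t=1}^T\varepsilon_t\le O_k\big(\kappa^k\log^{k+1}(2\kappa)\big)\sum_{t=k+1}^T\|\Delta^kx_t^*\|+4mD_0 . \tag{11}
$$

**Changing dynamics.** If $\operatorname{diam}\mathcal X\le D$, the total tracking error on any interval of rounds is at most $5mD$ plus $K_k$ times the residual path-length of that interval alone. This is shown in Section VII-D. Each unannounced change of model therefore adds at most $5mD$ to the bound.

Finally, on a bounded domain the order need not be known. The price is a factor $O(k\kappa)$.

**Theorem 2.** *Suppose that $\operatorname{diam}\mathcal X\le D$. There is an algorithm that uses one gradient per round, knows only $\mathcal X,\mu,L,D$, and satisfies, for every $T$,*

$$
\sum_{t=1}^T\varepsilon_t\le\min_{k\in\{1,2,4,\dots\}}20\,k\kappa K_k\big(D+R_T^{(k)}\big).
$$

*Proof.* See Section VII-E. ∎

## V. Separation and Lower Bound

### A. Rotating and switching targets

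The gain over the methods of [1], [4], [5] cannot be obtained by analyzing them more carefully. Those methods move toward the last minimizer, so $\|x_{t+1}-x_t^*\|\le\varepsilon_t$. It follows that $\varepsilon_t+\varepsilon_{t+1}\ge\|x_{t+1}^*-x_t^*\|$. By strong convexity, on every instance,

$$
\mathbf{Reg}_T^d\ge\frac\mu2\sum_t\varepsilon_t^2\ge\frac\mu8S_T .
$$

Let $\mathcal X$ be the unit disc and $f_t(x)=\|x-x_t^*\|^2$, where $x_t^*$ moves around the origin on a circle of radius $1/2$ by a fixed nonzero angle per round. Then $C_T$, $S_T$ and $V_T$ are all $\Theta(T)$, and so is the regret of those methods. In contrast, $R_T^{(2)}=0$, so Algorithm 1 with $k=2$ has bounded regret, uniformly in the angle. Perturbing the minimizers by vectors of total length $P$ raises our bound only to $O(1+P)$.

The same separation occurs in the switching experiment of [1], where two losses alternate every $\tau$ rounds. There OGD has linear regret, while $R_T^{(2\tau)}=0$.

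### B. Dependence on the condition number

The powers of $\kappa$ in (9) and (11) are necessary, even for a learner that is told the model.

**Theorem 3.** *Let $\kappa\ge144k$, $\nu=\lfloor\kappa/(144k)\rfloor$ and $d=4k\nu$. Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and let $T=Ek\nu$ for an integer $E\ge1$. There is a randomized adversary satisfying Assumptions 1–3 with $G=2L$, against which every learner, randomized or not, has*

$$
\mathbb E\sum_{t=1}^T\varepsilon_t\ge\frac E2,\qquad\text{while always}\quad\sum_{t=k+1}^T\|\Delta^kx_t^*\|\le E\Big(\frac{576k}{\kappa}\Big)^k .
$$

*Proof.* See Section VII-F. ∎

Letting $E\to\infty$ shows that the coefficient in any dimension-free bound of the form (11) is at least $\frac12(\kappa/(576k))^k$. The case $k=1$, together with (4), shows that the coefficient in (9) with $q=1$ must be $\Omega(\kappa)$ for every order. These statements concern the tracking error. We do not claim that the factor $GK_k$ in Corollary 1 is optimal.

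## VI. Conclusions

For smooth and strongly convex losses, a learner with one gradient per round needs to pay only for the part of the minimizers' motion that no low-order linear model explains. It can do so without knowing the model, and with no dependence on the horizon. For fixed order, the coefficient of the tracking bound is within $O(\log^2(2\kappa))$ of the best dimension-free value. The numerical constants and the power $k^6$ are not optimized, and we report no experiments. We leave open whether the extra factor $\kappa$ in Theorem 2 is necessary.

## VII. Appendix

The norm $\mathcal W$ is invariant under shifts. For finitely supported scalar sequences $\phi,\chi$ and a finitely supported vector sequence $v$,

$$
\mathcal W(\phi*v)\le\|\phi\|_{\mathbb Z}\|v\|_{\mathbb Z},\qquad \mathcal W(\chi v)\le\mathcal W(\chi)\,\mathcal W(v). \tag{12}
$$

The first inequality follows from Cauchy–Schwarz and Parseval. The second holds because the transform of a product is the convolution of the transforms. Filters in $\mathbb R^m$ are identified with sequences supported on $\{1,\dots,m\}$.

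### A. Proof of Proposition 1

Since $x_t^*\in\mathcal X$, we have $\varepsilon_t\le\|z_t-x_t^*\|=\|c_t-r_t\|$. Also $y_t-x_t^*=c_t-r_t-g_t$. Hence (8) gives $\|c_t-r_t-g_t\|^2\le(1-1/\kappa)\|c_t-r_t\|^2$. Expanding the square,

$$
\varepsilon_t^2/\kappa\le\|c_t-r_t\|^2/\kappa\le 2\langle g_t,c_t\rangle-\|g_t\|^2-2\langle g_t,r_t\rangle . \tag{13}
$$

We bound the first two terms by the potential argument of [17]. The function $\Psi(Z)=\frac12\|Z\|_p^2$ is continuously differentiable over the reals, and it satisfies

$$
\Psi(Z+V)\le\Psi(Z)+D\Psi(Z)[V]+\tfrac{p-1}2\|V\|_p^2 . \tag{14}
$$

Indeed, for $V\ne0$ put $\omega(s)=\|Z+sV\|_p^p$, which vanishes for at most one real $s$. At all other points, concavity of $u\mapsto u^{2/p}$ and Hölder's inequality give

$$
\big(\tfrac12\omega^{2/p}\big)''\le\tfrac1p\,\omega^{2/p-1}\omega''\le(p-1)\,\omega^{2/p-1}\sum_l\|Z_l+sV_l\|^{p-2}\|V_l\|^2\le(p-1)\|V\|_p^2 .
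$$

This proves (14).

In round $t$ the increment is $V_l=g_te^{-\mathrm i\theta_lt}$, so $\|V\|_p^2=N^{2/p}\|g_t\|^2=e\|g_t\|^2$. By (7), $D\Psi(Z)[V]=-ep\langle g_t,c_t\rangle$. Extend $g$ by zero outside $J$. At the end of the block we then have $Z_l=\hat g(\theta_l)$, and summing (14) over $J$ gives

$$
\sum_{t\in J}\big(2\langle g_t,c_t\rangle-\|g_t\|^2\big)\le-\frac1{ep}\max_l\|\hat g(\theta_l)\|^2 . \tag{15}
$$

Let $\sigma=\max_\theta\|\hat g(\theta)\|$. The function $e^{\mathrm i\theta t_0}\hat g(\theta)$ is a trigonometric polynomial of degree at most $n$. By Bernstein's inequality, applied to its inner products with unit vectors, its derivative has norm at most $n\sigma$. Every $\theta$ is within $\pi/N$ of a grid point. Therefore $\max_l\|\hat g(\theta_l)\|\ge(1-\pi/7)\sigma\ge\sigma/2$.

By Parseval, $|\sum_{t\in J}\langle g_t,r_t\rangle|\le\sigma\,\mathcal W_J(r)$. Summing (13) and using (15), we obtain

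$$
\frac{\|\varepsilon\|_J^2}\kappa\le-\frac{\sigma^2}{4ep}+2\sigma\,\mathcal W_J(r)\le4ep\,\mathcal W_J(r)^2 .
$$

Finally, $4ep=8e\ln(7n)\le22\ln(7n)$. ∎

### B. Two lemmas on linear models

In this subsection $A$ and $B$ come from a model of order $k$. The first lemma provides an exact predictor that is feasible in (6). Causal filters of this kind are studied in [15], [16]. The product construction follows Kós's use of a polynomial of Halász [18]. We give a full proof in the form needed here.

**Lemma 1.** *There is $\psi\in\mathbb R^m$ with $\|\psi\|\le1/(2\sqrt n)$ and $A^m=\sum_{j=1}^m\psi_jA^{m-j}$.*

*Proof.* Let $M=12kn$, so that $m=2Mk$. The function $F_M(\theta)=|M^{-1}\sum_{j=0}^{M-1}e^{\mathrm ij\theta}|^2$ is a trigonometric polynomial of degree $M-1$, with values in $[0,1]$ and mean $1/M$. Moreover, $F_{2M}(\theta)=F_M(\theta)\cos^2(M\theta/2)$.

By the Fejér–Riesz theorem, $1-F_{2M}(\theta)=|Q(e^{\mathrm i\theta})|^2$ for a polynomial $Q$ of degree less than $2M$ with no zero in the open unit disc. We have $Q(1)=0$. Jensen's formula and concavity of the logarithm give

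$$
\ln|Q(0)|^2=\frac1{2\pi}\int_0^{2\pi}\ln(1-F_{2M})\,d\theta\ge\frac1{2\pi}\int_0^{2\pi}F_M(\theta)\ln\sin^2\frac{M\theta}2\,d\theta=-\frac{\ln4}M .
$$

For the last equality, note that $\ln\sin^2(M\theta/2)$ has mean $-\ln4$ and period $2\pi/M$. It is thus orthogonal to every nonconstant harmonic of $F_M$.

Consequently $P=Q/Q(0)$ satisfies $P(0)=1$, $P(1)=0$, and $|P|^2\le4^{1/M}$ on the closed unit disc. Let $\lambda_1,\dots,\lambda_k$ be the roots of the minimal polynomial of $A$, with multiplicity, padded with zeros if necessary. Define $\psi$ by

$$
\prod_{i=1}^kP(\lambda_iz)=1-\sum_{j=1}^m\psi_jz^j .
$$

By Parseval, $\|\psi\|^2\le4^{k/M}-1\le3k/M=1/(4n)$. Each polynomial $z^{2M}P(\lambda_i/z)$ is divisible by $z-\lambda_i$. Their product, $z^m-\sum_j\psi_jz^{m-j}$, therefore annihilates $A$. Since $A$ is real, we may replace $\psi$ by its real part. ∎

The second lemma bounds the Wiener norm of the response to one disturbance. It combines a standard dyadic partition with the projector argument of [15], restated in [16, Proposition 2.2].

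**Lemma 2.** *Let $H_j=BA^j\xi$ for $j\ge0$ and $H_j=0$ for $j<0$, and let $\delta=\max_{j\le15m}\|H_j\|$. There is a finitely supported sequence $\tilde H$ that agrees with $H$ for $j\le3m$ and satisfies $\mathcal W(\tilde H)\le6\sqrt k\ln(6m)\,\delta$.*

*Proof.* Choose $i_0$ with $3m\le2^{i_0}<6m$, and let $\ell$ range over $1,2,4,\dots,2^{i_0-1}$. Put

$$
\Lambda_\ell(j)=\max\{0,1-|j|/\ell\},\qquad\chi_\ell(j)=\Lambda_\ell(j-2\ell)+\tfrac12\Lambda_\ell(j-3\ell).
$$

The transform of $\Lambda_\ell$ is a nonnegative Fejér kernel of mean one, so $\mathcal W(\chi_\ell)\le3/2$. Each $\chi_\ell$ vanishes outside $(\ell,4\ell)$. Their sum equals one on $[2,2^{i_0}]$ and zero for $j\le1$.

Fix $\ell$. The vectors $(a^\top A^jb)_{j=0}^{\ell-1}$ obey the recurrence given by the minimal polynomial of $A$. As $a$ and $b$ vary, they therefore span a subspace of $\mathbb R^\ell$ of dimension at most $k$. Its orthogonal projector $\Pi$ has squared Frobenius norm at most $k$, so some row $i\in\{0,\dots,\ell-1\}$ has squared norm at most $k/\ell$.

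For $\ell<t<4\ell$, every coordinate of $(H_{t-i+j})_{j=0}^{\ell-1}$ lies in this subspace. Hence

$$
H_t=\sum_{j=0}^{\ell-1}\Pi_{ij}H_{t-i+j},
$$

and all indices on the right lie in $[0,5\ell)$. On the support of $\chi_\ell$, the sequence $H$ thus equals the convolution of a filter of norm at most $\sqrt{k/\ell}$ with $H\mathbf 1_{[0,5\ell)}$. The latter has norm at most $\sqrt{5\ell}\,\delta$, since $5\ell<15m$. By (12), $\mathcal W(\chi_\ell H)\le\frac32\sqrt{5k}\,\delta$.

Take $\tilde H=H\mathbf 1_{\{0,1\}}+\sum_\ell\chi_\ell H$. Then

$$
\mathcal W(\tilde H)\le\big(2+\tfrac32\sqrt{5k}\log_2(6m)\big)\delta\le6\sqrt k\ln(6m)\,\delta .\qquad∎
$$

### C. Proof of Proposition 2

Let $t_1=t_0-2m+1$ be the first round of $I$. Let $F=\{t_0-m+1,\dots,t_0\}$ be the fitting window, and put $\Xi=\sum_{t\in I}\delta_t$. On $I$, split the minimizers into a free response and a forced response:

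$$
x_t^*=u_t+b_t,\qquad u_t=BA^{t-t_1}s_{t_1},\qquad b_t=\sum_{j=t_1+1}^tBA^{t-j}\xi_j .
$$

Since $|I|\le3m$, we have $\|b_t\|\le\Xi$. Applying Lemma 2 to each disturbance gives

$$
\mathcal W_J(b)\le6\sqrt k\ln(6m)\,\Xi . \tag{16}
$$

Put $\zeta=y-u$ on $I$ and $\zeta=0$ elsewhere. Since $\zeta=(y-x^*)+b$ on $I$, inequality (8) gives

$$
\|\zeta\|_I\le\|\varepsilon\|_I+\sqrt{3m}\,\Xi . \tag{17}
$$

Let $\phi$ be the fitted filter, and define $h=u-\phi*u$ on $F\cup J$. On $J$ the forecast error is

$$
r=b+h-\phi*\zeta . \tag{18}
$$

We first bound $h$ on $F$. Every filter feasible in (6) has $\ell_1$ norm at most $\sqrt m/(2\sqrt n)=\sqrt6\,k$, and $1+\sqrt6\,k\le\frac72k$. The filter $\psi$ of Lemma 1 is feasible and satisfies $u=\psi*u$ on $F$. By the optimality of $\phi$ and Young's inequality,

$$
\|y-\phi*y\|_F\le\|y-\psi*y\|_F=\|\zeta-\psi*\zeta\|_F\le\tfrac72k\|\zeta\|_I .
$$

Since $h=(y-\phi*y)-(\zeta-\phi*\zeta)$, a second use of Young's inequality gives $\|h\|_F\le7k\|\zeta\|_I$.

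Next we extend this bound to $J$. The sequence $h$ is itself a free response:

$$
h_t=BA^{t-t_1-m}s',\qquad s'=\Big(A^m-\sum_j\phi_jA^{m-j}\Big)s_{t_1}.
$$

By Lemma 1, $h=\psi*h$ on $J$, and this convolution involves only values of $h$ on $F\cup J$. Cauchy–Schwarz gives $\|h\|_J^2\le n\|\psi\|^2\|h\|_{F\cup J}^2\le\frac14\|h\|_{F\cup J}^2$. Hence

$$
\|h\|_{F\cup J}\le\tfrac2{\sqrt3}\|h\|_F\le9k\|\zeta\|_I .
$$

Applying (12) to $\psi*(h\mathbf 1_{F\cup J})$ and to $\phi*\zeta$, we obtain

$$
\mathcal W_J(h-\phi*\zeta)\le\frac{9k+1}{2\sqrt n}\|\zeta\|_I\le\frac{5k}{\sqrt n}\|\zeta\|_I .
$$

Combine this with (16)–(18). The coefficient of $\Xi$ is $5\sqrt{72}\,k^2+6\sqrt k\ln(6m)$. This is at most $9k^2\ln(6m)$, because (2) implies $\ln(6m)\ge18$. ∎

### D. Proof of Theorem 1

Fix a model of order $k$. By (2), $\sqrt{22\kappa\ln(7n)}\le\sqrt n/(150k^2)$. Propositions 1 and 2 then give, for every block,

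$$
\|\varepsilon\|_J\le\frac{\|\varepsilon\|_I}{30k}+\frac{\sqrt n\ln(6m)}{12}\sum_{t\in I}\delta_t . \tag{19}
$$

Divide the rounds into epochs $E_i=\{(i-1)m+1,\dots,im\}\cap[1,T]$. Put $\alpha_i=\|\varepsilon\|_{E_i}$ and $\beta_i=\sum_{t\in E_i}\delta_t$. For $i\ge3$, the epoch $E_i$ consists of at most $m/n$ blocks, and their windows $I$ lie in $E_{i-2}\cup E_{i-1}\cup E_i$. Since $\sqrt{m/n}\le5k$, inequality (19) implies

$$
\alpha_i\le\frac{\alpha_i+\alpha_{i-1}+\alpha_{i-2}}6+\frac{\sqrt m\ln(6m)}{12}(\beta_i+\beta_{i-1}+\beta_{i-2}). \tag{20}
$$

Also $\alpha_1,\alpha_2\le\sqrt m\,D_0$. Taking $\ell_q$ norms over the finitely many epochs gives

$$
\|\alpha\|_q\le2\sqrt m\,D_0+\tfrac12\|\alpha\|_q+\tfrac14\sqrt m\ln(6m)\|\beta\|_q .
$$

Therefore $\|\alpha\|_q\le4\sqrt m\,D_0+\frac12\sqrt m\ln(6m)\|\beta\|_q$. Hölder's inequality within each epoch gives

$$
\|\varepsilon\|_q\le m^{1/q-1/2}\|\alpha\|_q,\qquad\|\beta\|_q\le m^{1-1/q}\|\delta\|_q .
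$$

Substituting, and taking the infimum over models, proves (9).

For the claim about intervals, observe that (20) uses the model only on three consecutive epochs. It remains valid when the last of them is cut short. Fewer than $m$ rounds of an interval precede the first epoch that starts inside it, and these contribute at most $mD$. From that epoch on, the argument above applies with $D$ in place of $D_0$. ∎

### E. Proof of Theorem 2

We share effort among the orders in the manner of Levin's universal search. By (8), the observable quantity $\|x_t-y_t\|$ satisfies

$$
\varepsilon_t/(2\kappa)\le\|x_t-y_t\|\le\min\{2\varepsilon_t,D\}. \tag{21}
$$

A *run of order $k$* starts a fresh copy of Algorithm 1 with parameter $k$. It is completed as soon as its sum of $\|x_t-y_t\|$ reaches $4K_kD$. For each power of two $k$ and each integer $j\ge1$, create one run of order $k$ with key $jkK_k$. Execute the runs consecutively, in nondecreasing order of their keys.

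By (21), a run of order $k$ has total tracking error at most $10\kappa K_kD$. If it is completed, its total tracking error is at least $2K_kD$. Restrict any model of order $k$ to the rounds of such a run. Since $4m\le K_k$, Theorem 1 shows that $\sum\delta_t\ge D$ on that run. Thus at most $R_T^{(k)}/D$ runs of order $k$ are completed by time $T$.

Fix $k$. It follows that every run started by time $T$ has key at most $\Theta=(1+R_T^{(k)}/D)\,kK_k$. For each power of two $k'$, at most $\Theta/(k'K_{k'})$ such runs have order $k'$. Summing over $k'$ gives

$$
\sum_{t=1}^T\varepsilon_t\le\sum_{k'}\frac{10\kappa D\,\Theta}{k'}=20\kappa D\,\Theta .\qquad∎
$$

### F. Proof of Theorem 3

The adversary chooses a new Hessian in each round, so gradients from different rounds need not be consistent with a single function. A similar freedom underlies the offline lower bound of [19].

Let $a_0,\dots,a_{k\nu-1}$ be the coefficients of $\big((1+z+\dots+z^{\nu-1})/\nu\big)^k$, padded with zeros. They are nonnegative and sum to one. Divide time into $E$ episodes of $k\nu$ rounds. In each episode, draw a fresh uniform $\sigma\in\{-1,1\}^d$, and use the successive minimizers $a_j\sigma/\sqrt d$.

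The $k$-th differences of the sequence $(a_j)$, extended by zero, are the coefficients of $((1-z^\nu)/\nu)^k$. Their absolute sum is $(2/\nu)^k\le(576k/\kappa)^k$. The triangle inequality over episodes proves the stated bound on $\sum\|\Delta^kx_t^*\|$.

Consider a round with amplitude $a$, action $x$ and minimizer $x^*$, and put $w=x-x^*$. Call a vector $v$ *admissible* if

$$
(L+\mu)\langle v,w\rangle\ge\|v\|^2+\mu L\|w\|^2 .
$$

This is equivalent to $\|v-\frac{L+\mu}2w\|\le\frac{L-\mu}2\|w\|$. In that case, some multiple of a reflection, of norm at most $(L-\mu)/2$, maps $w$ to $v-\frac{L+\mu}2w$. Adding $\frac{L+\mu}2I$ gives a symmetric matrix $H$ with $\mu I\preceq H\preceq LI$ and $Hw=v$. The loss $u\mapsto\frac12(u-x^*)^\top H(u-x^*)$ satisfies Assumptions 1–3 with $G=2L$, and its gradient at $x$ is $v$. It therefore suffices to choose an admissible $v$ in each round.

- If $\|x\|\ge2a$, take $v=Lx/4$. Here $\langle x,w\rangle\ge\|x\|^2/2$ and $\|w\|\le\frac32\|x\|$. So $v$ is admissible, because $\kappa\ge36$.
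- If $\|x\|<2a$, disclose the remaining signs of $\sigma$ in order, until reaching a coordinate $i$ with $\sigma_ix_i\le0$. Take $v=-La\sigma_i\mathbf e_i/(2\sqrt d)$. Then $\langle v,w\rangle\ge La^2/(2d)$. Since $d\le\kappa/36$ and $\|w\|\le3a$,
$$
L\langle v,w\rangle-\|v\|^2\ge\frac{L^2a^2}{4d}\ge9\mu La^2\ge\mu L\|w\|^2 ,
$$
so $v$ is admissible.
- If the signs run out during this search, take $v=\mu w$, which is admissible.

In every case, $v$ is determined by $a$, $x$ and the disclosed signs. Conditionally on the learner's randomness, the earlier episodes and the disclosures so far, the remaining signs are thus independent and uniform. Each disclosure ends the current search with probability at least $1/2$. The expected number of disclosures in an episode is therefore at most $2k\nu=d/2$.

Suppose that $U$ signs are undisclosed when $x$ is chosen. Flipping all of them preserves the conditional law and moves $x^*$ by $2a\sqrt{U/d}$. By the triangle inequality, the conditional expected error is at least $a\sqrt{U/d}\ge aU/d$. Since $\mathbb EU\ge d/2$, the expected error in this round is at least $a/2$. The amplitudes in each episode sum to one, which completes the proof. ∎
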